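# Identifying Sparse Linear Ordinary Differential Equations from a Few Observed Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Most dynamical systems are measured in only a few of their coordinates. Classically, such data determine a linear system only up to an arbitrary linear change of the hidden variables. We show that sparsity removes this ambiguity, and we find how many coordinates must be measured. Let $A$ be an $n\times n$ matrix from the sparse-continuous ensemble of Casolo, Becker and Kilbertus, with $d$ nonzero entries per row on average, where $\ln^2 n\ll d\le n^{1/7}$. If $(1+\varepsilon)d$ coordinates of a single trajectory are observed, then with high probability $A$ is the unique sparsest system of any dimension that explains them, up to relabeling and rescaling the hidden variables. No input is applied, and the graph, the initial condition and the number of hidden variables are all unknown. The threshold is sharp. With $(1-\varepsilon)d$ coordinates a sparser explanation exists, and the weights are unidentifiable even if the graph is given.

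## 1 Introduction and related work

A model learned from a trajectory supports claims about mechanism only if no competing model produces the same data. For linear ODEs with a fully observed state, this question is well understood. Almost every dense system is identifiable from one trajectory (Stanhope et al., 2014; Qiu et al., 2022). Casolo et al. (2025) showed that this fails for sparse random systems below a threshold of $\ln n$ nonzero entries per row. Later work treats eigenvalue degeneracy in the critical window (Shimura, 2026), controlled experiments (Ulusarslan et al., 2026), and zero-one laws for prescribed model classes (Boullé et al., 2026).

Full observation is rare in the applications that motivate sparse models. Casolo et al. (2025, Appendix A) point out that hidden variables cause an unidentifiability that better measurements cannot remove, and they leave open which assumptions would overcome it. The literature has responded to this obstacle in three ways:

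- It recovers relations among the measured variables (Gonçalves & Warnick, 2008), using sparsity (Hayden et al., 2016) or assumptions on the confounders (Wang et al., 2024).
- It takes the graph as known and identifies the weights from responses to inputs (Glover & Willems, 1974; Meshkat & Sullivant, 2014; Baaijens & Draisma, 2016; Hendrickx et al., 2019).
- It recovers the number of hidden variables (Haehne et al., 2019) or describes the many consistent networks (Coutino et al., 2019; Gill & Li, 2026).

To our knowledge, none of these results recovers an unknown hidden network from passive observation.

**Contributions.** We prove that sparsity is itself a sufficient assumption. Theorem 3 gives rank conditions under which a few coordinates of one trajectory determine an entire network. Theorem 4, our main result, shows that for sparse random systems the number of coordinates needed is asymptotically the mean degree. For example, if $d=\ln^3n$, then $(1+\varepsilon)\ln^3 n$ coordinates determine all of the roughly $n\ln^3 n$ interactions.

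Several tools have precedents. Commutator tests for local identifiability of a known graph appear in Glover & Willems (1974) and Baaijens & Draisma (2016). Comparing generic models on unknown graphs through their dimensions is familiar from rigidity theory (Gortler et al., 2019). Following a nullity as a random walk under vertex exposure goes back to Costello et al. (2006).

## 2 Background and problem setting

We consider

$$\dot x(t)=Ax(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad y(t)=Cx(t),\tag{1}$$

where $C$ selects the first $m\ge1$ coordinates. Only $y$ is observed, on some time interval.

Write $\|A\|_0$ for the number of nonzero entries of $A$, and $E$ for their set of positions. The graph $G$ of $A$ has vertex set $V=[n]$ and an edge $j\to i$ when $(i,j)\in E$. Loops are allowed. The children and parents of $j$ are $\mathrm{ch}(j)$ and $\mathrm{pa}(j)$.

**Definition 1 (sparse-continuous ensemble; Casolo et al., 2025).** The entries of $A$ are independent. Each is zero with probability $p$ and otherwise drawn from a distribution with a density. We put $q=1-p$ and $d=qn$, and draw $x_0$ independently from a distribution with a density.

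A *realization* of $y$ is a real pair $(A',x_0')$, of any dimension $n'\ge m$, whose trajectory has $y$ as its first $m$ coordinates. It is *reduced* if every vertex has a path to $[m]$. Vertices without such a path can be deleted without changing $y$.

**Definition 2 (sparse identifiability).** A realization is *equivalent* to $(A,x_0)$ if it differs from it only by a permutation and a nonzero rescaling of the hidden coordinates. We call $A$ *sparsely identifiable from $y$* if every reduced realization with $\|A'\|_0\le\|A\|_0$ is equivalent to $(A,x_0)$.

**Remarks.** No data can reveal the names or units of hidden variables, so this equivalence is unavoidable. It preserves the graph, the product of weights around each cycle, and the observed effect of knocking out any hidden variable. Competitors need not be random or generic, and their degrees are unrestricted.

**Discussion of assumptions and limitations.** Observations are continuous and noise-free. We prove uniqueness, and make no claim about conditioning or efficient recovery. The threshold is proved for $\ln^2n\ll d\le n^{1/7}$. Some lower bound on $d$ is necessary: below $\ln n$, there are typically hidden variables that influence nothing.

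**Main goal.** How large must $m$ be for a sparse-continuous system to be sparsely identifiable?

Call $(A,x_0)$ *generic* if the nonzero entries of $A$ and all entries of $x_0$ are algebraically independent over $\mathbb Q$. This holds almost surely in the ensemble. We often use *specialization*: if the coefficients of a linear system are integer polynomials in generic entries, substituting values for those entries can only increase its nullity. We also use two published results.

**Theorem 1 (Kalman, 1963).** If $(A,x_0)$ is controllable and $(A,C)$ is observable, every realization of $y$ has dimension at least $n$. Those of dimension $n$ are the pairs $(TAT^{-1},Tx_0)$ with $T$ invertible and $CT=C$.

**Theorem 2 (Angluin & Valiant, 1979).** For every $\alpha>0$ there is $c_\alpha$ such that a random digraph on $s$ vertices with edge probability at least $c_\alpha\ln s/s$ has a Hamilton cycle with probability $1-O(s^{-\alpha})$.

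## 3 System-level identifiability

Definition 2 quantifies over all competing graphs. We reduce it to linear conditions on the true graph. An infinitesimal change of coordinates $X$ changes $A$ by $[X,A]=XA-AX$.

**Definition 3 (rigidity).** Let $A$ be generic with graph $G$, and let $R,I,J\subseteq V$. We call $(G;R,I,J)$ *rigid* if every matrix $X$ with the following two properties is diagonal:

- $X_{ij}=0$ whenever $i\ne j$ and either $i\in R$ or $j\in I$;
- $[X,A]$ is supported on $E\cup(V\times J)$.

Rigidity is preserved by enlarging $R$ or $I$ and by shrinking $J$. Diagonal matrices have both properties, so it suffices to test matrices with zero diagonal.

Our first lemma shows that a competitor that is at least as sparse as $A$ must itself be generic.

**Lemma 1.** Let $(A,x_0)$ be generic, let $G$ have a Hamilton cycle, and let $(G;[m],\emptyset,\emptyset)$ be rigid. Let $(A',x_0')$ be a reduced realization with $\|A'\|_0\le\|A\|_0$. After a rescaling of its hidden coordinates, it is generic and equals $(TAT^{-1},Tx_0)$ for some invertible $T$ with $CT=C$.

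The proof is in Appendix A.1. We can therefore vary each entry of the competitor separately. This lets us recognize its variables one at a time, starting from the observed ones.

**Theorem 3 (identifiability criterion).** Let $(A,x_0)$ be generic, let $G$ have a Hamilton cycle, and let $\emptyset\neq P_0\subseteq[m]$. Suppose that:

(a) For every $l\in V$, if $v$ vanishes on $[m]\cup\{l\}$ and $Av$ is supported on $\mathrm{ch}(l)$, then $v=0$.

(b) $(G;[m],\emptyset,\{o\})$ is rigid for every $o\in P_0$.

(c) Starting from $P=P_0$, repeated use of the following rule reaches $P=V$: if $k\in P$ and $(G-k;\,P-k,\,P-k,\,\mathrm{pa}(k)-k)$ is rigid, add $\mathrm{pa}(k)$ to $P$.

Then $A$ is sparsely identifiable from $y$.

*Proof.* Take a competitor and the matrix $T$ given by Lemma 1. Let $v_i$ be the columns of $T^{-1}$ and $w_j^\top$ the rows of $T$. Then $w_o=e_o$ for $o\le m$, and

$$Cv_j=Ce_j,\qquad Av_j=\sum_iA'_{ij}v_i,\qquad w_i^\top A=\sum_jA'_{ij}w_j^\top.\tag{2}$$

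Say that a vertex $k$ is *matched* to the index $k'$ if $v_{k'}$ and $w_{k'}$ are both multiples of $e_k$. We must show that every vertex is matched.

For each nonzero entry $A'_{ij}$, extend $\partial=\partial/\partial A'_{ij}$ from $\mathbb Q(A')$ to a derivation of $\mathbb R$. Put $X^{ij}=T^{-1}\partial T$. Differentiating $A'=TAT^{-1}$ and $CT=C$ gives

$$[X^{ij},A]=v_iw_j^\top-\partial A,\qquad CX^{ij}=0.\tag{3}$$

Derivations preserve zero entries. Hence $\partial A$ is supported on $E$, and for every matched $k$, row $k$ and column $k$ of $X^{ij}$ vanish off the diagonal. If $X^{ij}$ is diagonal, (3) shows that $v_iw_j^\top$ is supported on $E$.

*Claim. If $X^{ij}$ is diagonal for every $i$ with $A'_{ij}\neq0$, then some vertex is matched to $j$.*

Let $l$ be in the support of $w_j$. All these $v_i$ are supported on $\mathrm{ch}(l)$, and by (2) so is $Av_j$. Also $v_j$ vanishes on $[m]\setminus\{l\}$, by (2) and because $l=j$ when $j\le m$. Applying (a) to $v_j-(v_j)_le_l$ shows that $v_j$ is a multiple of $e_l$. Thus $l$ is unique, and $w_j$ is also a multiple of $e_l$. This proves the claim.

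For $o\in P_0$, equation (3) and (b) make every $X^{io}$ diagonal. So $o$ is matched.

Now suppose that all vertices of $P$ are matched, that $k\in P$ is matched to $k'$, and that the rule in (c) applies at $k$. Each $X^{ij}$ is block diagonal with respect to $\{k\}$ and $V-k$, so (3) restricts to a commutator equation on $G-k$.

Fix $j$ with $A'_{k'j}\ne0$. The matrix $v_{k'}w_j^\top$ is supported on row $k$, so rigidity makes $X^{k'j}$ diagonal. Hence $w_j$ is supported on $\mathrm{pa}(k)$. Rigidity now makes every $X^{ij}$ diagonal, and the claim matches a vertex to $j$. By the last identity in (2), row $k$ of $A$ is supported on matched vertices. The rule therefore adds only matched vertices. ∎

For a given graph, conditions (a)–(c) can be certified by polynomially many rank computations at a random integer point.

## 4 A sharp threshold under partial observation

**Theorem 4 (sharp threshold).** Fix $\varepsilon\in(0,1)$. Draw $(A,x_0)$ as in Definition 1, with $d/\ln^2n\to\infty$ and $d\le n^{1/7}$. With probability tending to one:

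1. If $m\ge(1+\varepsilon)d$, then $A$ is sparsely identifiable from $y$.
2. If $m\le(1-\varepsilon)d$, then $y$ has a reduced realization with at most $(1-\varepsilon/2)\|A\|_0$ nonzero entries. It also has infinitely many inequivalent realizations with the same graph as $A$.

Most of the work lies in the following lemma, proved in Appendices A.2–A.6.

**Lemma 2 (rigidity of sparse random systems).** Let $\varepsilon,q,d$ be as above and $n-2\le|V|\le n$. Let $G$ have loops on a fixed set $\Lambda$ with $|\Lambda|\le2d$, and every non-loop edge independently with probability $q$. Fix disjoint sets $R,J$ with $(1+\varepsilon)d\le|R|\le4d$ and $|J|<|R|$. The probability that $(G;R,I,J)$ is not rigid is:

(A) $O(d^5\ln^2n/n)$, if $I=\emptyset$ and $|J|=1$;

(B) $O(d^5\ln^2n/n)$, if $I=R$;

(C) $O(n^{-2})$, if $I=R$ and $|J|\le|R|-(1+\varepsilon)d$.

*Proof of Theorem 4.* With high probability, $G$ has a Hamilton cycle and at most $2d$ loops, and all its in- and out-degrees are $(1+o(1))d$.

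*Part 1.* Condition on the loops, and let $P_0$ consist of the first $\lceil(1+\varepsilon)d\rceil$ vertices. We verify Theorem 3, using Lemma 2 with $\varepsilon/4$ in place of $\varepsilon$.

For (a), condition on column $l$. Delete the rows $\mathrm{ch}(l)$ and the columns $[m]\cup\{l\}$ from $A$. What remains has more rows than columns. By Lemma 3(i) below, it has full column rank with probability $1-n^{-\omega(1)}$. Take a union bound over $l$.

For (b), use case (A) with $R=P_0-o$ and $J=\{o\}$. The total failure probability is $O(d^6\ln^2n/n)=o(1)$.

For (c), condition on $\mathrm{pa}(1)$, which is disjoint from $P_0$ with high probability. Case (B) on $G-1$ shows that the rule applies at vertex $1$. It produces $P_1=P_0\cup\mathrm{pa}(1)$, of size $(2+\varepsilon+o(1))d$.

With high probability $|\mathrm{pa}(k)\cap P_1|=o(d)$ for all $k\neq1$. For each such $k$, condition also on $\mathrm{pa}(k)$ and apply case (C) to $G-\{1,k\}$ with

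$$J=\mathrm{pa}(k)\setminus\{1,k\},\qquad R=I=P_1\setminus(J\cup\{1,k\}).$$

A union bound gives rigidity for all $k$ at once. Restoring vertex $1$ as a member of both $R$ and $I$ preserves rigidity, since $X$ is then block diagonal. So the rule applies at every vertex that is reached. As $G$ is strongly connected, every vertex is reached.

*Part 2.* Scan the rows $e_o^\top A^k$, for $o\le m$, in order of $k$ and then $o$. Keep those that are independent of their predecessors. If $e_o^\top A^k$ is discarded, so is $e_o^\top A^{k+1}$, so the retained variables $e_o^\top A^kx$ form $m$ chains. The derivative of each variable is the next one in its chain, or, for the last one, a combination of retained variables. This is a reduced realization with at most $(m+1)n$ nonzero entries, whereas $\|A\|_0=(1+o(1))dn$.

Finally, $y$ is determined by the $(m+1)n$ coefficients of $\det(\lambda-A)$ and $C\,\mathrm{adj}(\lambda-A)x_0$. For fixed $G$, these are polynomials in $|E|+n$ parameters. Their level set through a generic point is locally a manifold of dimension at least $|E|-mn>n$. An equivalence class has dimension $n-m$. ∎

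The sparser matrix in part 2 does not depend on $x_0$. Observing more trajectories therefore does not lower the threshold.

## 5 Conclusion

In the sparse-continuous ensemble, the number of coordinates that must be observed is set by the mean degree. Above this threshold, one passive trajectory determines the whole hidden network as its sparsest explanation. Below it, even knowledge of the graph does not suffice. It remains open whether the threshold extends down to $d$ of order $\ln n$ and up to constant density, what precision recovery requires, and whether recovery can be done efficiently.

## A Theoretical results

### A.1 Proof of Lemma 1

Specializing to the Hamilton cycle shows that $A$ and $\mathcal K=[x_0,\dots,A^{n-1}x_0]$ are invertible. It also shows that the matrix $\mathcal H$ with block rows $C,CA,\dots,CA^{n-1}$ is injective. Let $\mathbb L$ be the field generated over $\mathbb Q$ by the entries of all derivatives $y^{(k)}(0)=CA^kx_0$.

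*The data have large transcendence degree.* Let $\partial:\mathbb Q(A,x_0)\to\mathbb R$ be a derivation vanishing on $\mathbb L$, and put $X=(\partial\mathcal K)\mathcal K^{-1}$. From $\partial(\mathcal H\mathcal K)=0$ we get $\partial\mathcal H=-\mathcal HX$, and hence $CX=0$. From $\partial(\mathcal HA\mathcal K)=0$ we get $\partial A=[X,A]$. Also $\partial x_0=Xx_0$.

By rigidity $X$ is diagonal, so these derivations form a space of dimension at most $n-m$. That dimension is the transcendence degree of $\mathbb Q(A,x_0)$ over $\mathbb L$. Thus $\operatorname{trdeg}\mathbb L\ge\|A\|_0+m$.

*The competitor is generic.* For each hidden vertex of $A'$, select the first edge of a shortest path to $[m]$. Rescale the hidden coordinates by numbers algebraically independent over $\mathbb Q(A',x_0')\supseteq\mathbb L$. Over this field, the $n'-m$ rescaled selected entries generate the scaling factors. They are therefore algebraically independent over $\mathbb L$. For the rescaled competitor, the field $\mathbb L'=\mathbb Q(A',x_0')$ satisfies

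$$\|A'\|_0+n'\ \ge\ \operatorname{trdeg}\mathbb L'\ \ge\ \operatorname{trdeg}\mathbb L+n'-m\ \ge\ \|A\|_0+n'.$$

Equality holds throughout. So $(A',x_0')$ is generic, and the selected entries form a transcendence basis of $\mathbb L'/\mathbb L$.

*The competitor has dimension $n$.* Let $u$ be an unobservable vector of $A'$. The derivation with $\partial A'=0$ and $\partial x_0'=u$ vanishes on $\mathbb L$ and on this basis, so $u=0$. Hence the competitor is observable.

Let $\chi$ be the characteristic polynomial of $A$. Since $\chi(d/dt)y=0$, observability gives $\chi(A')x_0'=0$. As $x_0'$ is generic over $\mathbb Q(A')$, its minimal polynomial is that of $A'$, which therefore divides $\chi$. In particular $A'$ is invertible, so disjoint cycles cover its graph. Suitable weights on those cycles give a simple spectrum, so the generic matrix $A'$ has simple spectrum. It follows that $n'\le n$, and Theorem 1 completes the proof. ∎

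### A.2 Random patterns

To prove Lemma 2, we remove vertices two at a time and track the dimension of the solution space. Their columns tend to destroy solutions, while their rows can create solutions. A convexity argument replaces these sparse rows by an occasional unrestricted row.

Fix the data of Lemma 2. Constants may depend on $\varepsilon$. Put $\ell=(d\ln^2n)^{1/4}$ and $s_0=\lceil\ell/q\rceil$. Then

$$\ell/\ln n\to\infty,\qquad n^{6/7}\le s_0=o(n),\qquad qs_0^2=o(n).\tag{4}$$

*With overwhelming probability* (w.o.p.) means with probability $1-n^{-\omega(1)}$. A *random pattern* is a matrix whose positions are occupied independently with probability $q$, apart from at most one prescribed position in each row and column. Occupied positions hold independent indeterminates.

**Lemma 3.** Let $s_0/2\le s\le n$. Each of the following holds w.o.p.

(i) An $s\times s'$ random pattern with $s'\le s$ has full column rank.

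(ii) Consider an $s\times(s-h)$ random pattern with $h=O(d)$, a fixed set $\Sigma$ of $O(d)$ rows, and vectors $\gamma_l\in\mathbb Q^h$ for $l\in\Sigma$. Some specialization has full column rank, and its cokernel can be identified with $\mathbb Q^h$ so that $e_l\mapsto\gamma_l$ for all $l\in\Sigma$.

(iii) Fix a sequence of $O(d)$ distinct vertices in a random digraph of density $q$ on $s$ vertices. Some Hamilton cycle visits them in order, with $O(\ln n)$ steps between consecutive terms.

*Proof.* We expose two independent rounds of density $q/2$. By Theorem 2, one round on at least $s_0/4$ vertices contains a Hamilton cycle w.o.p. For (i), add columns to make the pattern square and permute the prescribed positions onto the diagonal. A Hamilton cycle then gives a perfect matching.

For (ii) and (iii) we use a tree construction within one round. Given $O(d)$ roots, grow binary out-trees or in-trees (or both) at them, each with between $\sqrt s$ and $2\sqrt s$ leaves. Use fresh vertices at every step. Only $O(d\sqrt s)=o(s)$ vertices are used, and no ordered pair is examined twice. So each step fails with probability $e^{-\Omega(qs)}$. Pairs of leaves remain unexamined. Thus w.o.p. each out-tree has an edge from one of its leaves to a leaf of each in-tree.

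For (iii), use these trees in the first round to join consecutive terms by short disjoint paths. Contract the resulting path to one vertex, and find a Hamilton cycle in the second round.

For (ii), choose a set $Z$ of $h$ rows outside $\Sigma$. In the first round, match the columns to the rows outside $Z$. Write $i\to i'$ if the column matched to $i$ has a second-round entry in row $i'\neq i$. The prescribed positions forbid at most one pair into and out of each vertex, which does not affect the construction. Grow out-trees from $\Sigma$ and in-trees into $Z$.

Give the matching entries the value $1$ and the tree edges the value $-1$. Give one edge from the tree of $l$ to the tree of $z$ the value $-\gamma_l(z)$, and set all other entries to zero. The edges used form an acyclic graph, so the columns are independent and the $e_z$, $z\in Z$, form a basis of the cokernel. In that cokernel, $e_l=\sum_z\gamma_l(z)e_z$. ∎

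### A.3 A relaxed linear system

For $s_0\le s\le|V|$, let $G_s$ be the random graph on a set $V_s\supseteq R\cup J\cup\Lambda$ of $s$ vertices. From now on, $A$ and $E$ refer to $G_s$. Vertices outside $R\cup J\cup\Lambda$ are *ordinary*. Let $B$ be an independent $s\times r$ random pattern with no prescribed positions, and put $K=\mathbb Q(A,B)$.

A *solution* is a pair of matrices $(X,F)$ such that $X$ has zero diagonal, zero rows on $R$ and zero columns on $I$, and

$$[X,A]-BF\ \text{ is supported on }E\cup(V_s\times J).\tag{5}$$

Let $N(s,r)$ be the dimension of the solution space. Rigidity in Lemma 2 means that $N(|V|,0)=0$.

Call $(s,r)$ *admissible* if $r+qs\le(1+\varepsilon/2)d$. In that case

$$h:=|R|-r\ge qs+\varepsilon d/2.$$

Let $M=[A_{\cdot,V_s\setminus R},\,B]$, an $s\times(s-h)$ matrix. Let $\pi$ be the projection onto its cokernel, and write

$$\bar e_i=\pi e_i,\qquad \mathcal P_j=\operatorname{span}\{\bar e_i:i\in\mathrm{ch}(j)\cup\{j\}\},\qquad L=\lceil50/\varepsilon\rceil.$$

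**Lemma 4.** For admissible $(s,r)$, the following hold with probability $1-O(n^{-20})$.

(P1) $M$ is injective, and every vertex has at least two children. A vector in $\operatorname{im}M$ supported on $\mathrm{ch}(j)\cup\{j\}$ is zero if $j\in R$, and a multiple of $Ae_j$ otherwise.

(P2) If $j_1,\dots,j_L$ are distinct ordinary parents of $i$, then $\bigcap_\nu\mathcal P_{j_\nu}=K\bar e_i$.

(P3) Every nonempty set $Q$ with $|Q|\le1/q$ contains a vertex $i$ with $L$ ordinary parents $j\notin Q$ such that $\mathrm{ch}(j)\cap Q=\{i\}$.

(P4) For every partition of $V_s$ into two nonempty parts, some ordinary vertex has children in both.

(P5) Let $\mathcal S_0$ be the space of pairs $(X,F)$ such that $X$ has zero rows on $R$ and zero columns on $I$, and $[X,A]-BF$ is supported on the columns $J$. Then $\dim\mathcal S_0=O(rd\ln n)$. In particular, $\mathcal S_0=0$ when $r=0$.

*Proof.* W.o.p., all out-degrees lie between $\ell/2$ and $qs+\varepsilon d/8$. Outside an event of probability $O(n^2(nq^2)^{40})=O(n^{-20})$, any two vertices have fewer than $42$ common parents and fewer than $42$ common children.

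*(P1).* Apply Lemma 3(i) to $M$. Then condition on column $j$ of $A$, and apply it to $M$ with the rows $\mathrm{ch}(j)\cup\{j\}$ and column $j$ (if present) deleted.

*(P2).* Condition on the columns $j_\nu$ and put $D_\nu=\mathrm{ch}(j_\nu)\cup\{j_\nu\}$. The bounds on common neighbors give $\bigcap_\nu D_\nu=\{i\}$. They also show that the set $\Sigma_0$ of vertices in more than one $D_\nu$ has bounded size. Choose $i_\nu\in\mathrm{ch}(j_\nu)\setminus\Sigma_0$.

Apply Lemma 3(ii) to $M$ without the columns $j_\nu$, whose cokernel has dimension $h+L$. Assign distinct basis vectors to $\Sigma_0\cup\{i_1,\dots,i_L\}$, and split the remaining basis vectors evenly into $L$ classes. To the rest of $D_\nu$, assign distinct vectors from the classes other than class $\nu$. There are enough, because $h-|D_\nu|\ge3\varepsilon d/8-1$ and $h/L<\varepsilon d/8$. Finally, specialize column $j_\nu$ to $e_{i_\nu}$.

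The matrices $M_\nu=[M,(e_l)_{l\in D_\nu-i_\nu}]$ are now injective, and their images intersect in $\operatorname{im}[M,e_i]$. The dimension of this intersection is the nullity of the system $M_1u_1=\dots=M_Lu_L$, so it is no larger for generic entries. Generically $\pi(\operatorname{im}M_\nu)=\mathcal P_{j_\nu}$. A union bound over the at most $n^{L+1}$ choices proves (P2).

*(P3).* There are at least $s/2$ ordinary vertices outside $Q$. Each has exactly one child in $Q$ with probability at least $q|Q|/3$. So at least $qs|Q|/12$ of them do, except with probability $e^{-qs|Q|/48}$. Take a union bound using (4), and apply the pigeonhole principle.

*(P4).* Let the smaller part have size $k$. The larger part contains at least $s/3$ ordinary vertices. Each fails to have children in both parts with probability at most $e^{-qk}+e^{-q(s/2-1)}\le e^{-\Omega(qk)}$. The union bound is $\sum_k s^ke^{-\Omega(qks)}=n^{-\omega(1)}$.

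*(P5).* W.o.p. we can greedily choose distinct $l_1,\dots,l_r\notin R\cup J$ and specialize $B$ to $[e_{l_1},\dots,e_{l_r}]$. Write $R=\{o_1,\dots,o_{|R|}\}$ and $J=\{j_1,j_2,\dots\}$. Apply Lemma 3(iii) to the sequence

$$o_1,\ l_1,\ j_1,\ o_2,\ l_2,\ j_2,\ \dots,\ o_{|R|},$$

omitting the terms that do not exist. Specialize $A$ to this cycle, labeled so that $Ae_a=e_{a+1}$ modulo $s$. The equations for $\mathcal S_0$ give

$$X_{a,b+1}=X_{a-1,b}\qquad\text{unless }a\in\{l_1,\dots,l_r\}\text{ or }b\in J.$$

These two kinds of exception, which we call row cuts and column cuts, divide the cyclic diagonals of $X$ into segments. On each segment $X$ is constant, and it is zero if the segment meets a row in $R$ or a column in $I$.

An entire diagonal, or a segment between two row cuts, meets a row in $R$. A segment between two column cuts meets a column in $I$ in cases (B) and (C), and is an entire diagonal in case (A). So a segment on which $X$ can be nonzero has one cut of each kind. Its rows lie between $o_a$ and $o_{a+1}$ for some $a\le r$. Counting its possible endpoints at the column cut gives $O(r|J|\ln n)$ such segments. Given $X$, only the $r|J|$ entries of $F$ in the columns $J$ are free. ∎

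### A.4 Nontrivial solutions are spread out

For a matrix $Z$, let $Q(Z)=\{i:\pi Ze_i\notin K\bar e_i\}$.

**Lemma 5.** Assume (P1)–(P4) and $N(s,r)>\dim\mathcal S_0$. Then some solution $(X,F)$ has one of two types:

1. $|Q(X)|>1/q$.
2. $X=\Delta+AY+BH$, where $\Delta$ is diagonal, $Y$ has zero rows on $R$, and $|Q(Y)|>1/q$.

*Proof.* We first show the following dichotomy:

$$\pi ZAe_j\in\mathcal P_j\text{ for all ordinary }j\quad\Longrightarrow\quad Q(Z)=\emptyset\ \text{ or }\ |Q(Z)|>1/q.\tag{6}$$

Otherwise, take $i\in Q(Z)$ and parents $j_1,\dots,j_L$ from (P3). In the sum $\pi ZAe_{j_\nu}=\sum_lA_{lj_\nu}\pi Ze_l$, every term with $l\neq i$ lies in $\mathcal P_{j_\nu}$. Hence so does $\pi Ze_i$, for every $\nu$. This contradicts (P2).

Suppose that no solution has either type, and let $(X,F)$ be any solution. Since $\pi AX=0$ and $\pi B=0$, condition (5) lets us apply (6) to $X$. So $Q(X)=\emptyset$, which means that $X=\Delta+AY+BH$ with $\Delta$ diagonal and $Y$ zero on the rows $R$. The matrix

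$$W:=[X-\Delta,A]-BF=A\Delta+A(YA-X)+B(HA-F)$$

is supported on $E\cup(V_s\times J)$.

For $j\notin J$, the vector $We_j-\Delta_{jj}Ae_j$ is therefore in $\operatorname{im}M$ and supported on $\mathrm{ch}(j)$. By (P1) it equals $\rho_jAe_j$, where $\rho_j=0$ if $j\in R$. Injectivity of $M$ gives $(YA-X)e_j=\rho_je_j$. With $\nu_j=\rho_j+\Delta_{jj}$, we obtain

$$We_j=\nu_jAe_j,\qquad \pi YAe_j=\nu_j\bar e_j\qquad(j\notin J).\tag{7}$$

Thus (6) applies to $Y$, and $Q(Y)=\emptyset$. Write $\pi Ye_i=\mu_i\bar e_i$. An ordinary $j$ has no loop, so (7) and (P1) show that $\mu_i$ is constant on $\mathrm{ch}(j)$. By (P4), all $\mu_i$ equal a single $\mu$. Hence $\nu_j\bar e_j=\mu\,\pi Ae_j$ for every $j\notin J$.

If $j\notin R$, the right side vanishes and $\bar e_j\ne0$ by (P1), so $\nu_j=0$. If $j\in R$, then (P1) gives $\nu_je_j=\mu Ae_j$. Since $j$ has two children, $\nu_j=0$, and hence $\Delta_{jj}=0$.

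As $I\subseteq R$ and $R\cap J=\emptyset$, we conclude that $(X-\Delta,F)\in\mathcal S_0$. Every solution thus arises from an element of $\mathcal S_0$ by deleting the diagonal. This contradicts $N(s,r)>\dim\mathcal S_0$. ∎

### A.5 Removing two vertices

Put

$$\tilde N(s,r)=N(s,r)+6dr,\qquad f_s(r,a)=\mathbb E\,(\tilde N(s,r)-a)_+.$$

Let $q'=2q$ in cases (A) and (B), and $q'=0$ in case (C). Using (P5), choose $\tau=O(d^2\ln n)$ that bounds $\dim\mathcal S_0+6dr$ for all admissible pairs.

**Lemma 6.** There is a constant $c>0$ with the following property. Let $(s,r)$ be admissible and $s+2\le|V|$. Let $a\ge0$, with $a\ge\tau$ if $r>0$. Then

$$f_{s+2}(r,a)\le(1-q')\big[(1-c)f_s(r,a)+c\,f_s(r,a+1)\big]+q'f_s(r+1,a)+O(n^{-18}).$$

*Proof.* All dimensions are $O(n^2)$, so we may discard events of probability $O(n^{-20})$.

*Step 1: specialization.* Fix an ordinary vertex $k_2$ of $G_{s+2}$. Let $k_1$ be its first ordinary child, which exists w.o.p. This choice examines only edges out of $k_2$, so deleting both vertices leaves a copy of $G_s$.

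Let $S_1,S_2$ be the parent sets, and $D_1,D_2$ the child sets, of $k_1,k_2$ within $V_s$. Enlarge $D_2$ by resampling the absent edges that we examined. This only weakens the equations below. The four sets are now random sets of density $q$, independent of each other and of $(G_s,B)$.

Keep the indeterminate weights $b$ on the edges from $k_1$ to $D_1$. Specialize $A$ and $B$ of the larger system, and write its unknowns, as

$$\hat A=\begin{pmatrix}A&b&0\\0&0&1\\0&0&0\end{pmatrix},\quad \hat B=\begin{pmatrix}B\\0\\0\end{pmatrix},\quad \hat X=\begin{pmatrix}X&g_1&g_2\\z_1^\top&0&\alpha\\z_2^\top&\beta&0\end{pmatrix},\quad\hat F=(F,\phi_1,\phi_2).$$

Here $g_1,g_2$ vanish on $R$, and $z_1,z_2$ vanish on $I$. We work over $K(b)$, and write $\langle D\rangle$ for the vectors supported on $D$. Condition (5) implies $\beta=0$ and

$$[X,A]-BF-bz_1^\top\text{ is supported on }E\cup(V_s\times J),\tag{8}$$

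$$A^\top z_1-z_2\in\langle S_1\cup J\rangle,\qquad A^\top z_2\in\langle S_2\cup J\rangle,\qquad b^\top z_1=b^\top z_2=0,\tag{9}$$

$$Xb-Ag_1-B\phi_1\in\langle D_1\rangle,\qquad g_1-Ag_2-\alpha b-B\phi_2\in\langle D_2\rangle.\tag{10}$$

There is one exception. The equation $b^\top z_2=0$ is absent if $k_1\to k_2$ is an edge, which happens independently with probability $q$.

*Step 2: solutions created by the new rows.* Let $U$ be the space of vectors $z_1$ for which (8) holds for some $(X,F)$ with the required zeros in $X$. Put $u=\dim U$ and $\tilde u=u+6d$. Using $[B,b]$ as the pattern with $r+1$ columns gives

$$\tilde N(s,r+1)=\tilde N(s,r)+\tilde u.\tag{11}$$

Let $\xi$ be the dimension of the space of pairs $(z_1,z_2)$ that vanish on $I$, satisfy (9), and have $z_1\in U$. Then $\xi\le u+|S_1\cup J|\le\tilde u$ w.o.p.

In case (C), $|S_1\cup J|$ and $|S_2\cup J|$ are at most $|I|$ w.o.p. Lemma 3(i), applied to $A^\top$, gives $z_2=0$ and then $z_1=0$. So $\xi=0$.

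In cases (A) and (B), the map $z\mapsto(A^\top z)|_{V_s\setminus J}$ is w.o.p. injective on

$$\mathcal Z=\{z:z|_I=0,\ b^\top z=0\}.$$

In case (A), this is Lemma 3(i) for the square matrix $[A_{\cdot,V_s\setminus J},b]$. In case (B), it follows from Lemma 3(i) and $|J|<|I|$.

Let $U'\subseteq\mathcal Z$ be a subspace, and let $S$ be an independent random set of density $q$. Some $\dim U'$ coordinates of $A^\top z$ outside $J$ determine $z\in U'$. The dimension of $\{z\in U':A^\top z\in\langle S\cup J\rangle\}$ is at most the number of these coordinates in $S$. Its mean is thus at most $q\dim U'$.

To bound the possible $z_2$, apply this to $S_2$ and $\mathcal Z\cap(A^\top U+\langle S_1\cup J\rangle)$. To bound the possible $z_1$ when $z_2=0$, apply it to $S_1$ and $\mathcal Z\cap U$. The exceptional edge adds at most one dimension. Therefore

$$\mathbb E[\xi\mid G_s,B,D_1,D_2]\le q(u+5d)+qu+q\le q'\tilde u.\tag{12}$$

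*Step 3: solutions destroyed by the new columns.* By Lemma 3(i), the matrices $[M,(e_l)_{l\in D_1}]$ and $[M,b,(e_l)_{l\in D_2}]$ are injective w.o.p. So (10) determines $g_1,\phi_1,g_2,\alpha,\phi_2$ from $X$. Let $\sigma=1$ if (10) is unsolvable for some solution $(X,F)$ of (5), and $\sigma=0$ otherwise. Then

$$\tilde N(s+2,r)\le\tilde N(s,r)-\sigma+\xi.\tag{13}$$

Suppose that $\tilde N(s,r)>a$. Then $N(s,r)>\dim\mathcal S_0$. Use Lemma 5 to choose a solution depending only on $(G_s,B)$. Let $Q$ be $Q(X)$ or $Q(Y)$, according to its type.

Put $\theta=\varepsilon/10$. Generate $D_1,D_2$ from independent sets $D_1',D_2'$ of density $q/(1-\theta)$, by deleting each element with probability $\theta$. W.o.p. both larger sets have fewer than $h$ elements. By Lemma 3(i), the vectors $\bar e_l$ are then linearly independent over $l\in D_1'$, and also over $l\in D_2'\cup\{i\}$ for every $i$. Since $|Q|>1/q$, with probability at least $1/2$ there is an $i\in Q\cap(D_1'\setminus D_2')$. Fix such an $i$ before the deletions.

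For type 1, either $\pi Xe_i$ is outside the span of $(\bar e_l)_{l\in D_1'}$, or its unique expansion uses some $l\ne i$. With probability at least $\theta(1-\theta)$, the element $i$ survives and that $l$, if there is one, is deleted. The entries of $b$ are indeterminates, so $\pi Xb$ is then outside the span of $(\bar e_l)_{l\in D_1}$. The first equation of (10) fails.

For type 2, the first equation of (10) forces $g_1=Yb$. Apply the same argument to $\pi Ye_i$ and $D_2'\cup\{i\}$. With probability at least $\theta(1-\theta)$, we have $i\in D_1$, and the vectors $\pi Ye_i$, $\bar e_i$, $(\bar e_l)_{l\in D_2}$ are independent. The specialization $b=e_i$ then shows that $\pi Yb$, $\pi b$, $(\bar e_l)_{l\in D_2}$ are independent. The second equation of (10) fails.

So, apart from the discarded events, $\sigma=1$ with conditional probability at least $c=\theta(1-\theta)/2$ whenever $\tilde N(s,r)>a$.

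*Step 4: convexity.* Write $\tilde N=\tilde N(s,r)$. Since $0\le\xi\le\tilde u$,

$$(\tilde N-\sigma+\xi-a)_+\le\Big(1-\frac\xi{\tilde u}\Big)(\tilde N-\sigma-a)_++\frac\xi{\tilde u}(\tilde N+\tilde u-a)_+.$$

The quantities $\tilde N,\sigma,\tilde u$ depend only on $(G_s,B,D_1,D_2)$. Take conditional expectations using (12), or $\xi=0$ in case (C). Then (11), (13) and Step 3 give the lemma. ∎

### A.6 Proof of Lemma 2

We iterate Lemma 6 along a Markov chain. Start at $(s,r,a)=(|V|,0,0)$. At each step, decrease $s$ by two and make one of three moves:

- With probability $q'$, replace $(r,a)$ by $(r+1,\max(a,\tau))$.
- With probability $(1-q')c$, increase $a$ by one.
- Otherwise, leave $(r,a)$ unchanged.

Stop when $s\le s_0+1$ or when $(s,r)$ is inadmissible. The condition on $a$ in Lemma 6 holds throughout.

Raising $a$ to $\tau$ lowers $f$ by at most $\tau$. The expected number of steps taken while $a<\tau$ is $O(\tau)$. If $(s^*,r^*,a^*)$ is the final state, we therefore have

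$$\mathbb E\,N(|V|,0)=f_{|V|}(0,0)\le\mathbb E\,f_{s^*}(r^*,a^*)+O(q'\tau^2)+O(n^{-17}).$$

In the chain run without stopping for inadmissibility, the value of $r$ at size $s$ is binomial with mean at most $d-qs$. By the Chernoff bound, the chain stays admissible w.o.p. It then takes $(1/2-o(1))n$ steps, so $a^*\ge cn/4$ w.o.p.

For an admissible pair with $s\le s_0+1$, send each solution to the entries of $[X,A]-BF$ on $E$. The kernel of this map lies in $\mathcal S_0$. By (4) and (P5), outside an event of probability $O(n^{-20})$,

$$\tilde N(s,r)\le|E|+\tau=O(qs_0^2)+O(d^2\ln n)=o(n).$$

Hence $\mathbb E\,f_{s^*}(r^*,a^*)=O(n^{-18})$. Markov's inequality gives

$$\mathbb P\big(N(|V|,0)>0\big)=O(q'\tau^2)+O(n^{-17}).$$

The first term is $O(d^5\ln^2n/n)$ in cases (A) and (B), and zero in case (C). ∎
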